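\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{cite}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Gsn{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1 \rVert_2}
\newcommand{\Ba}{\bm{B}_{\bm{a}}}
\newcommand{\Bh}{\widehat{\bm{B}}_{\bm{a}}^t}
\newcommand{\dB}{\Delta\bm{B}_{\bm{a}}^t}
\newcommand{\mua}{\bm{\mu}_{\bm{a}}}
\newcommand{\muh}{\hat{\bm{\mu}}_{\bm{a}}^t}
\newcommand{\dmu}{\Delta\bm{\mu}_{\bm{a}}^t}
\newcommand{\Ph}{\bm{\Phi}_{\bm{a}}^t}

\begin{document}
\title{Reward Error Control with Scalar Tail Bounds in Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the error of the estimated reward in a linear Gaussian causal bandit with unknown topology. Peng, Zhang and Mitra bounded this error, in the absence of false negative edges, through moment estimates of all orders, a matrix dilation and the matrix Bernstein inequality. It is shown that none of these is needed. The reward error is a weighted sum of one scalar per node, and each scalar is Gaussian given the regressors of its node. A union bound and the Cauchy--Schwarz inequality then prove the theorem at every confidence level, with no independence between nodes. For $N$ nodes, the same argument lowers the leading factor from $2(N^2+2N)^{1/4}$ to $\sqrt{2}$ when the estimated graph is fixed, and to $\sqrt{2N}$ when it is selected from the data that are used to fit the weights.
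\end{abstract}

\section{Introduction}
Acting on a causal system requires a prediction of what each action will achieve, together with a measure of how far the prediction can be trusted. In a causal bandit \cite{lattimore}, the system is a directed acyclic graph (DAG), the actions are interventions on its nodes, and the value of one node is the reward. The mean reward is a nonlinear function of the edge weights, since an error in one weight travels along every path through that edge. We give an elementary proof of the bound on this propagated error due to Peng, Zhang and Mitra \cite[Theorem 1]{peng}. We review earlier analyses first and then describe the simplification.

\subsection{Related Work}
Studies of linear causal bandits with soft interventions can be grouped by what is known about the topology. For a known graph, \cite{varici} estimates the weight matrix column by column with least squares and derives regret bounds. Unknown graphs are treated in \cite{yan} and \cite{peng}. The latter work distinguishes spurious edges (false positives) from missed edges (false negatives, FN). Its main theorem controls the reward error when no edge is missed, and supplies the exploration bonus of an upper confidence bound scheme.

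The only earlier proof of that theorem known to us is the one in \cite[Appendices C--E]{peng}. It starts from the Gaussian law of each column of the weight error matrix and bounds all moments of the column norms. It then dilates the matrix, computes the powers of the dilated columns, and applies the matrix Bernstein inequality \cite{tropp} to bound the largest singular value. This step treats the columns as independent, although they are fitted to overlapping samples. It is also stated for a limited range of deviations, which forces the failure probability to satisfy $\delta > 2Ne^{-N}$. Table \ref{tab:related} sets that argument beside ours.

\begin{table}[t]
\centering
\caption{Key Ingredients: The Two Proofs}
\label{tab:related}
\begin{tabular}{|lcc|}
\hline
 & \cite{peng} & This work \\
\hline
Quantity bounded & Spectral norm & Inner products \\
\hline
Moment estimates & All orders & None \\
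\hline
Tail inequality & Matrix Bernstein & Scalar Gaussian \\
\hline
Independent columns & Used & Not used \\
\hline
Range of $\delta$ & Restricted & $(0,1)$ \\
\hline
Factor, fixed graph & $2(N^2+2N)^{1/4}$ & $\sqrt{2}$ \\
\hline
\end{tabular}
\end{table}

Two lines of statistical work are also relevant. To allow for a model chosen from the data, one can make a bound hold for all candidate models at once. We borrow this device from post-selection inference \cite{berk}; see \cite{zhao} for confidence intervals after causal discovery. Adaptive sampling is a separate difficulty. It can destroy the normality of least-squares estimates \cite{deshpande}, and is usually handled with wider, self-normalized bounds \cite{abbasi}.

\subsection{Approach and Contributions}
We keep two ingredients of \cite{peng}: the Gaussian law of least-squares errors, and an exact identity for the reward error. Both are rederived below. In the identity, the weight error matrix acts on a single \emph{deterministic} vector, the true mean of the nodes. A spectral norm bound controls the matrix in every direction, whereas only this direction is needed. The observation yields the following results.
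\begin{enumerate}
\item The theorem of \cite{peng} is proved from the scalar Gaussian tail bound, a union bound and the Cauchy--Schwarz inequality.
\item The same proof gives a smaller constant and permits any rule for selecting the graph.
\item A two-node example, which the proof does not use, explains how the hypotheses of the theorem must be read.
\end{enumerate}

Section \ref{sec:SM} fixes the model and the estimator. Section \ref{sec:REU} states the bound and discusses its scope, and Section \ref{sec:CC} concludes. The complete proof of the theorem consists of Appendices \ref{proof:lem} and \ref{proof:thm}; the example is in Appendix \ref{proof:prop}.

\section{System Model} \label{sec:SM}
\subsection{The Linear Causal Bandit Model}
We use the notation of \cite{peng}. The nodes are $1,\dots,N$, and node $N$ carries the reward. An intervention is a vector $\bm{a} \in \{0,1\}^N$. It determines the weight matrix $\Ba$ of a DAG, whose $i$-th column $[\Ba]_i$ is taken from a matrix $\bm{B}$ if $a_i = 0$ and from a matrix $\bm{B}'$ if $a_i = 1$. The support of this column is the parent set $\mathcal{P}_i(a_i)$. In step $\tau$, the agent applies $\bm{a}^{\tau}$ and observes
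\begin{equation} \label{eq:sem}
\bm{x}^{\tau} = \bm{B}_{\bm{a}^{\tau}}^{\top} \bm{x}^{\tau} + \bm{\epsilon}^{\tau}, \quad
\bm{\epsilon}^{\tau} \stackrel{\mathrm{i.i.d.}}{\sim} \Gsn\bigl(\bm{\nu}, \mathrm{diag}(\bm{\sigma}^2)\bigr),
\end{equation}
where $\bm{\nu}$ is known and every $\sigma_i$ is positive. The exogenous variables are independent of the interventions $\bm{a}^1,\dots,\bm{a}^t$, so we condition on the latter and regard them as fixed. The vector of mean node values under $\bm{a}$ is
\begin{equation} \label{eq:mu}
\mua \doteq (\bm{I} - \Ba)^{-\top} \bm{\nu}.
\end{equation}

\subsection{The Weight Estimation Model}
Fix an intervention $\bm{a}$ and a time $t$. Column $i$ is estimated from the steps in $\mathcal{T}_i \doteq \{\tau \leq t : a_i^{\tau} = a_i\}$. A \emph{candidate} parent set for node $i$ is a set $\mathcal{S}$ of at most $|\mathcal{T}_i|$ other nodes. Let $\bm{Z}$ have columns $\bm{x}^{\tau}_{\mathcal{S}}$ and let $\bm{y}$ have entries $x_i^{\tau} - \nu_i$, for $\tau \in \mathcal{T}_i$. The columns of $\bm{Z}$ are independent non-degenerate Gaussian vectors, so $\bm{Z}\bm{Z}^{\top}$ is almost surely invertible. The minimum mean-square error (MMSE) estimate of \cite{peng} is the least-squares fit. The fit and its covariance matrix are
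\begin{equation} \label{eq:ls}
\hat{\bm{b}}_{i,\mathcal{S}} \doteq (\bm{Z}\bm{Z}^{\top})^{-1} \bm{Z}\bm{y}, \quad
\bm{\Phi}_{i,\mathcal{S}} \doteq \sigma_i^2 (\bm{Z}\bm{Z}^{\top})^{-1}.
\end{equation}
Both are padded with zeros to dimension $N$, and both vanish if $\mathcal{S}$ is empty.

A graph learner declares one candidate $\widehat{\mathcal{P}}_i(a_i)$ for each node. Taking $\mathcal{S} = \widehat{\mathcal{P}}_i(a_i)$ in \eqref{eq:ls} gives the column $[\Bh]_i$ and the matrix $\Ph(i)$. The estimated mean is
\begin{equation} \label{eq:muhat}
\muh \doteq (\bm{I} - \Bh)^{-\top} \bm{\nu}.
\end{equation}
As in \cite{peng}, this inverse is assumed to exist, which is automatic for an acyclic estimated graph. We take $\bm{\nu} \neq \bm{0}$ and assume that at least one edge is declared. This excludes only the trivial case in which the bound below, and the error it controls, are both zero.

\subsection{The Absence of False Negative Errors}
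Call a candidate for node $i$ \emph{admissible} if it contains $\mathcal{P}_i(a_i)$ and contains no descendant of $i$ under any $\bm{a}^{\tau}$ with $\tau \in \mathcal{T}_i$. The event of \emph{no FN errors}, denoted by $\mathcal{E}$, is that all declared parent sets are admissible. This is the sense in which the hypothesis is used in \cite[Appendix B]{peng}. The event occurs whenever the estimated post-intervention graphs are DAGs that miss no true edge, because an edge into $i$ from a descendant would close a cycle.

\section{Reward Estimation under Uncertainty} \label{sec:REU}
\subsection{The Uncertainty Bound}
Write $\dB \doteq \Bh - \Ba$ and $\dmu \doteq \muh - \mua$, so that the reward error is $[\dmu]_N$. We begin with the error of one regression in the direction $\mua$.

\begin{lemma} \label{lem:tail}
If $\mathcal{S}$ is non-empty and admissible for node $i$, then for every $z > 0$,
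\begin{equation} \label{eq:tail}
\bigl|\mua^{\top}\bigl(\hat{\bm{b}}_{i,\mathcal{S}} - [\Ba]_i\bigr)\bigr|
< z \norm{\mua} \sqrt{\lambda_{\max}(\bm{\Phi}_{i,\mathcal{S}})}
\end{equation}
with probability at least $1 - 2e^{-z^2/2}$, where $\lambda_{\max}$ denotes the largest eigenvalue.
\end{lemma}
\begin{IEEEproof}
Given in Appendix \ref{proof:lem}.
\end{IEEEproof}
This is the textbook confidence interval for a linear function of regression coefficients. Applying it at each node gives the main result.

\begin{theorem} \label{thm:main}
For $\delta \in (0,1)$ and $\gamma > 0$, let
\begin{multline} \label{eq:U}
U_{\gamma} \doteq \gamma \, \bigl\lVert \bigl[(\bm{I} - \Bh)^{-1}\bigr]_N \bigr\rVert_2 \, \norm{\mua} \\
\times \sqrt{\ln\Bigl(\frac{2N}{\delta}\Bigr) \sum_{i=1}^N \lambda_{\max}(\Ph(i))}.
\end{multline}
With MMSE estimation and any graph learner,
\begin{equation} \label{eq:main}
\P\Bigl\{\mathcal{E} \text{ occurs and } \bigl|[\dmu]_N\bigr| \geq U_{\gamma}\Bigr\} \leq \delta
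\end{equation}
for every $\gamma \geq \sqrt{2N}$, and in particular for $\gamma = 2(N^2+2N)^{1/4}$. If the declared parent sets are fixed in advance, then \eqref{eq:main} holds for every $\gamma \geq \sqrt{2}$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{proof:thm}.
\end{IEEEproof}
The proof squares \eqref{eq:tail}, sums over the nodes and applies the Cauchy--Schwarz inequality. For $\gamma = 2(N^2+2N)^{1/4}$, the quantity $U_{\gamma}$ is exactly the bound $U(\bm{X}^{1:t}, \bm{a}, \delta)$ of \cite{peng}. When FN errors are assumed not to occur, $\mathcal{E}$ can be dropped from \eqref{eq:main}, and we obtain \cite[Theorem 1]{peng}.

\subsection{Analysis of the Assumptions}
The sampling model serves only to establish the Gaussian law of the regression errors. The proof in \cite[Appendix C]{peng} takes this law, $[\dB]_i \sim \Gsn(\bm{0}, \Ph(i))$, as its starting point. If the law is granted, then \eqref{eq:tail} holds with the stated probability for each column with $\Ph(i) \neq \bm{0}$, however the data and the graph were obtained. Appendix \ref{proof:thm}, applied to these $K \leq N$ columns, then gives the theorem for all $\gamma \geq \sqrt{2}$. Our argument therefore applies in every situation in which the original one does.

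Section \ref{sec:SM} makes explicit two conventions behind that Gaussian law. The noise is independent of the whole intervention sequence, and $\Ph(i)$ is the covariance given the regressors. Neither convention can simply be dropped, even with the original constant.

\begin{prop} \label{prop:scope}
Let $N = 2$ and $\gamma > 0$. With fixed parent sets and no FN errors, \eqref{eq:main} can fail under either of the following changes:
\begin{enumerate}
\item the interventions may be arbitrary functions of past observations;
\item $\Ph(i)$ is replaced by the unconditional covariance of $[\dB]_i$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Given in Appendix \ref{proof:prop}.
\end{IEEEproof}
The first part is the classical optional stopping argument \cite{robbins}. It concerns one particular policy. Neither our proof nor that of \cite{peng} establishes the Gaussian law for data gathered in the adaptive phase of the bandit scheme of \cite{peng}.

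\section{Conclusions} \label{sec:CC}
We have given an elementary proof of the reward uncertainty bound of Peng, Zhang and Mitra. Because the weight errors need to be controlled only along the true mean vector, one scalar confidence interval per regression replaces the analysis of a random matrix. The argument covers every confidence level and tolerates arbitrary dependence between the regressions. It also shows that the original constant is large enough to pay for selecting the graph from the data.

\appendices
\section{Proof of Lemma \ref{lem:tail}} \label{proof:lem}
\begin{IEEEproof}
Let $\bm{e} \sim \Gsn(\bm{0}, \sigma_i^2 \bm{I})$ have entries $\epsilon_i^{\tau} - \nu_i$, $\tau \in \mathcal{T}_i$. The value of a node depends only on its own exogenous variable and those of its ancestors. Since $\mathcal{S}$ contains neither $i$ nor a descendant of $i$, the matrix $\bm{Z}$ is independent of $\bm{e}$.

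Since $\mathcal{S}$ contains all parents of $i$, \eqref{eq:sem} and \eqref{eq:ls} show that $\hat{\bm{b}}_{i,\mathcal{S}} - [\Ba]_i$ equals $(\bm{Z}\bm{Z}^{\top})^{-1}\bm{Z}\bm{e}$ on $\mathcal{S}$ and zero elsewhere. Given $\bm{Z}$, this error has law $\Gsn(\bm{0}, \bm{\Phi}_{i,\mathcal{S}})$. Its inner product with $\mua$ is thus a centered Gaussian variable with variance at most $\norm{\mua}^2 \lambda_{\max}(\bm{\Phi}_{i,\mathcal{S}})$. Apply the tail bound $\P\{|G| \geq z\} \leq 2e^{-z^2/2}$ for $G \sim \Gsn(0,1)$, and average over $\bm{Z}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}} \label{proof:thm}
\begin{IEEEproof}
By \eqref{eq:mu} and \eqref{eq:muhat},
\begin{equation}
(\bm{I} - \Bh)^{\top} \dmu = \bm{\nu} - (\bm{I} - \Bh)^{\top} \mua = (\dB)^{\top} \mua.
\end{equation}
With $\bm{c} \doteq [(\bm{I} - \Bh)^{-1}]_N \neq \bm{0}$, this gives the identity of \cite[Appendix E]{peng},
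\begin{equation} \label{eq:identity}
[\dmu]_N = \sum_{i=1}^N c_i g_i, \quad g_i \doteq \mua^{\top} [\dB]_i.
\end{equation}

Set $z = \gamma \sqrt{\ln(2N/\delta)}$. Let $K$ count the pairs $(i, \mathcal{S})$ in which $\mathcal{S}$ is a non-empty admissible set that the learner can declare for node $i$. By Lemma \ref{lem:tail} and the union bound, \eqref{eq:tail} holds for all these pairs except with probability at most
\begin{equation}
p \doteq 2K \Bigl(\frac{\delta}{2N}\Bigr)^{\gamma^2/2}.
\end{equation}
For fixed parent sets, $K \leq N$ and $\gamma^2 \geq 2$ give $p \leq \delta$. For an arbitrary learner, $K \leq N2^{N-1}$ and $\gamma^2 \geq 2N$ give $p \leq N(\delta/N)^N \leq \delta$.

Suppose that all these inequalities hold and that $\mathcal{E}$ occurs. Then $g_i$ obeys \eqref{eq:tail} at each node with a declared parent, of which there is at least one, and $g_i = 0$ at the other nodes. The Cauchy--Schwarz inequality in \eqref{eq:identity} yields
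\begin{align}
\bigl|[\dmu]_N\bigr|^2 &\leq \norm{\bm{c}}^2 \sum_{i=1}^N g_i^2 \nonumber \\
&< z^2 \norm{\bm{c}}^2 \norm{\mua}^2 \sum_{i=1}^N \lambda_{\max}(\Ph(i)) = U_{\gamma}^2,
\end{align}
which proves \eqref{eq:main}.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:scope}} \label{proof:prop}
\begin{IEEEproof}
Take $\bm{B} = \bm{0}$, $\bm{\nu} = (1,0)^{\top}$, $\sigma_1 = 1$, $\sigma_2 = s$ and $\bm{a} = \bm{0}$. Let $\bm{B}'$ and the declared graphs have the single edge $1 \to 2$. After $n$ steps with intervention $\bm{0}$, the estimated weight is $sW_n$, where
\begin{equation}
V_n \doteq \sum_{\tau=1}^n (x_1^{\tau})^2, \quad
W_n \doteq \frac{1}{V_n} \sum_{\tau=1}^n \frac{x_1^{\tau} x_2^{\tau}}{s}.
\end{equation}
The law of $(V_n, W_n)$ does not depend on $s$. Here $\mua = (1,0)^{\top}$, $\bm{c} = (sW_n, 1)^{\top}$, and the reward error is $sW_n$. If the variance used in \eqref{eq:U} is $s^2 v$, the bound is violated exactly when
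\begin{equation} \label{eq:violate}
|W_n| \geq z \sqrt{v (1 + s^2 W_n^2)}, \quad z = \gamma\sqrt{\ln(4/\delta)}.
\end{equation}

For the first part, $v = 1/V_n$. The strong law of large numbers gives $V_n/n \to 2$ and $W_n \to 0$ almost surely. By the law of the iterated logarithm \cite{hartman}, the partial sums $S_n$ of i.i.d.\ centered variables of variance $\varsigma^2 \in (0,\infty)$ satisfy $\limsup_n S_n/\sqrt{2n\ln\ln n} = \varsigma$ almost surely. Taking $S_n = V_n W_n$ gives $\limsup_n |W_n| \sqrt{V_n} = \infty$, so \eqref{eq:violate} almost surely holds at some finite $n$. Apply $\bm{0}$ until this first happens, and $(0,1)^{\top}$ afterwards. The estimate and the bound for $\bm{a} = \bm{0}$ then never change, so the probability of a violation at time $t$ tends to one.

For the second part, apply $\bm{0}$ for $t = n = 3$ steps. Then $W_3 = G/\sqrt{V_3}$, with $G \sim \Gsn(0,1)$ independent of $V_3$. The variable $V_3$ is the squared norm of a vector in $\reals^3$ whose density is bounded, continuous and positive. Hence $v = \E[W_3^2] = \E[1/V_3]$ is finite, and there is $\kappa > 0$ such that, for all $r \geq 1$,
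\begin{equation}
\P\{|W_3| > r\} \geq \P\{|G| > 1\} \, \P\{V_3 \leq r^{-2}\} \geq \kappa r^{-3}.
\end{equation}
Since $z$ grows only like $\sqrt{\ln(1/\delta)}$, we can fix $\delta$ so small that $\P\{|W_3| > z\sqrt{v}\} > \delta$. As $s \downarrow 0$, the probability of \eqref{eq:violate} increases to this probability, and so exceeds $\delta$ for small $s$.
\end{IEEEproof}

\begin{thebibliography}{11}

\bibitem{lattimore}
F.~Lattimore, T.~Lattimore, and M.~D. Reid, ``Causal bandits: Learning good interventions via causal inference,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{peng}
C.~Peng, D.~Zhang, and U.~Mitra, ``Asymmetric graph error control with low complexity in causal bandits,'' arXiv:2408.11240, 2024.

\bibitem{varici}
B.~Var{\i}c{\i}, K.~Shanmugam, P.~Sattigeri, and A.~Tajer, ``Causal bandits for linear structural equation models,'' \emph{Journal of Machine Learning Research}, vol.~24, pp. 1--59, 2023.

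\bibitem{yan}
Z.~Yan and A.~Tajer, ``Linear causal bandits: Unknown graph and soft interventions,'' in \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{tropp}
J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, vol.~12, pp. 389--434, 2012.

\bibitem{berk}
R.~Berk, L.~Brown, A.~Buja, K.~Zhang, and L.~Zhao, ``Valid post-selection inference,'' \emph{Annals of Statistics}, vol.~41, pp. 802--837, 2013.

\bibitem{zhao}
R.~Zhao, ``How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges,'' arXiv:2611.30256, 2026.

\bibitem{deshpande}
Y.~Deshpande, L.~Mackey, V.~Syrgkanis, and M.~Taddy, ``Accurate inference for adaptive linear models,'' in \emph{International Conference on Machine Learning}, 2018.

\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2011.

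\bibitem{robbins}
H.~Robbins, ``Some aspects of the sequential design of experiments,'' \emph{Bulletin of the American Mathematical Society}, vol.~58, pp. 527--535, 1952.

\bibitem{hartman}
P.~Hartman and A.~Wintner, ``On the law of the iterated logarithm,'' \emph{American Journal of Mathematics}, vol.~63, pp. 169--176, 1941.

\end{thebibliography}

\end{document}
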